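\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rev}{rev}
\newcommand{\cvx}{\mathbf{cvx}}

\title{A Short Proof of the Equilibrium Characterization\\ in ``Certifying Lemons''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells tests to a sender of high or low ability, who wants to be accepted by a receiver with a pessimistic prior. \citet{chopra} characterizes the refined equilibria of this game in which the receiver accepts a countable set of signals. Up to outcome equivalence, the posted menu is a countable mixture of revenue-maximizing menus that use at most three accepted signals for the high type and two for the low type. This paper gives a short, self-contained proof. One observation replaces the case analysis of the original: if the low type's test uses two accepted signals, then the low type must be indifferent between the two tests. The proof also shows that the menus in the mixture can share their prices and the low type's test.
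\end{abstract}

\section*{Introduction}

A sender knows whether his ability is high or low, and a receiver will reject him unless she sees favorable evidence. A monopolist certifier produces the evidence and offers a test and a price for each type of sender. The receiver sees the result of a test but not which test was bought. What do the tests look like in equilibrium?

The main structural result of \citet[Theorem 3]{chopra} answers this question for refined equilibria in which the receiver accepts countably many signals. Every such outcome comes from mixing optimal menus in which the high type's test has at most three accepted signals and the low type's test has at most two. The original proof, which is the only one I know of, first reduces the certifier's problem to a linear program. It then works through sixteen claims, which sort the solutions by their binding constraints and decompose them in three recursive constructions.

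The proof given here has three steps. First, an explicit comparison shows that the high type passes for sure whenever some favorable signal is accepted. Second, if the low type's test has two accepted signals, then his incentive constraint binds. A third signal in his test, or a fourth in the high type's, would let the certifier relax that constraint at no cost, so neither can occur. Third, if the low type's test has at most one accepted signal, a classical identity splits the high type's test into pieces with at most three. The argument uses no result of the original paper, and no compactness, duality or extreme point theorem.

Sections 1 to 3 recall the model, the equilibrium concept and the refinement. Section 4 states the results. The characterization is Theorem 2, and for completeness Theorem 1 reproves Chopra's condition for separation. Section 5 treats the case in which no favorable signal is accepted, and Section 6 discusses earlier work. The remaining proofs are in the appendix.

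\section{Model}

The model, the equilibrium concept and the refinement are those of \citet{chopra}.

\subsection{Timing}

The certifier publicly posts a menu. The sender learns his type and privately chooses an option. The receiver sees the resulting signal, or sees that no test was taken, and then accepts or rejects.

\subsection{Sender and Receiver}

The sender's type is $\theta\in\{h,l\}$, and $\mu$ is the prior probability of $h$. He gets $1$ if accepted and $0$ if rejected, less the price he pays. The receiver accepts when her posterior on $h$ is at least $\pi^*$, where $0<\mu<\pi^*<1$. Put
\[
\lambda=\frac{\mu(1-\pi^*)}{\pi^*(1-\mu)}\in(0,1).
\]
This is $l(\mu)$ in Chopra's notation.

\subsection{Information}

An experiment $\sigma$ is a pair of Borel probability measures $\sigma(\cdot|h)$, $\sigma(\cdot|l)$ on $[0,\infty]$ in which each signal $e$ equals its own likelihood ratio. That is, $\sigma(\{0\}|h)=0$ and $d\sigma(e|l)=\frac1e\,d\sigma(e|h)$ on $(0,\infty]$, with $1/\infty=0$. A signal is \textbf{favorable} if $e>1$.

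\subsection{Monopolist Certifier}

A menu $m=((\sigma_h,\rho_h),(\sigma_l,\rho_l))$ lists an experiment and a price in $[0,1]$ for each type. The free option $\Phi$ of taking no test is always available, and may also be listed in place of an experiment. If each type takes his own option, the certifier earns
\[
\rev(m)=\mu\rho_h+(1-\mu)\rho_l .
\]

\section{Equilibrium}

An equilibrium is a perfect Bayesian equilibrium in pure strategies. The receiver resolves ties by accepting, and the sender by taking the option meant for his type. The signals that the receiver accepts after a menu form her \textbf{acceptance set}.

Fix a Borel acceptance set $E\subset(0,\infty]$. I label each accepted signal by $t=1/e$, and write
\[
S=\{1/e: e\in E\}\subset[0,\infty).
\]
The \textbf{accepted part} of a menu is the pair $(x,y)$ of measures on $S$ obtained by restricting $\sigma_h(\cdot|h)$ and $\sigma_l(\cdot|h)$ to $E$. In state $l$ the corresponding measures are $tx$ and $ty$, where $tx$ has density $t$ with respect to $x$. So the high and the low type pass $\sigma_h$ with probabilities $A$ and $B$, and pass $\sigma_l$ with probabilities $a$ and $b$, where
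\[
A=\int dx,\qquad B=\int t\,dx,\qquad a=\int dy,\qquad b=\int t\,dy .
\]
The menu is \textbf{obedient} for $E$ if
\begin{gather}
A-\rho_h\ge\max\{0,\,a-\rho_l\},\qquad b-\rho_l\ge\max\{0,\,B-\rho_h\},\label{ic}\\
ty\le\lambda x .\label{ob}
\end{gather}
Condition \eqref{ic} says that each type takes his own option. Condition \eqref{ob} says that the posterior is then at least $\pi^*$ on $E$. Let $\mathcal M^r_E$ be the set of menus that maximize revenue among those obedient for $E$.

Write $z^+=\max\{z,0\}$. Every obedient menu satisfies
\begin{equation}\label{basic}
a-b\le A-B,\qquad b\le\lambda A,\qquad \rev(m)\le\mu\big(A-(a-b)^+\big)+(1-\mu)b .
\end{equation}
The first inequality is the sum of the two incentive constraints, and the second is the integral of \eqref{ob}. For the third, \eqref{ic} gives $\rho_l\le b$, and hence $\rho_h\le A-(a-b)^+$.

Two equilibria with obedient on-path menus are \textbf{outcome equivalent} if, on path, they have the same acceptance set, accepted part and revenue.

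\section{Refinement}

A menu is \textbf{valid} for $E$ if, when the sender best responds to $E$, some beliefs that follow Bayes' rule where it applies make $E$ the receiver's acceptance set.\footnote{\citet{chopra} expresses this by embedding the menu in an equilibrium in which the receiver rejects everything after any other menu. Section 3 of that paper explains the refinement in the terms used here.} The refinement asks the receiver to keep her on-path acceptance set after every menu that is valid for it. As in \citet{chopra}, $\mathcal E_r$ is the set of equilibria that satisfy the refinement and whose on-path menu is obedient for the on-path acceptance set.

From now on, fix an equilibrium in $\mathcal E_r$, with on-path menu $m^*$ and on-path acceptance set $E\subset(0,\infty]$. The game enters the proofs only through the next lemma.

\begin{lem}\label{deviate}
Let $m$ be obedient and valid for $E$. Then $\rev(m)\le\rev(m^*)$. If $m$ has the same revenue and accepted part as $m^*$, then posting $m$ instead of $m^*$ gives an outcome equivalent equilibrium in $\mathcal E_r$.
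\end{lem}

\begin{proof}
By the refinement, the receiver uses $E$ after $m$. By \eqref{ic}, each type then takes his own option, so posting $m$ earns $\rev(m)$. This cannot exceed $\rev(m^*)$. If the two are equal, $m$ is also a best choice for the certifier. Posting it changes neither the other players' strategies nor the on-path acceptance set, so the refinement still holds.
\end{proof}

\section{Equilibrium Outcomes}

\subsection{Separating Equilibrium}

The equilibrium is \textbf{separating} if $m^*$ has $A=1$ and $y=0$. The following result is Theorem 1 of \citet{chopra}. The characterization does not depend on it.

\begin{thm}\label{separate}
Suppose that $E$ is nonempty and $1\notin E$. The condition $\inf E\ge1/\mu$ is necessary for the equilibrium to be separating, and $\inf E>1/\mu$ is sufficient.
\end{thm}

\begin{proof}
See Appendix \ref{pf:separate}.
\end{proof}

\subsection{Structure of Equilibrium Certificates}

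Call a pair $(x,y)$ of nonnegative measures on $S$ \textbf{feasible} if
\begin{equation}\label{feas}
ty\le\lambda x,\qquad A=1,\qquad a\le1,\qquad B+(a-b)^+\le1 .
\end{equation}
A feasible pair is \textbf{optimal} if it maximizes
\[
R(x,y)=\mu\big(1-(a-b)^+\big)+(1-\mu)b
\]
among feasible pairs. Here $R$ is the revenue at the prices $\rho_h=1-(a-b)^+$ and $\rho_l=b$. The last inequality in \eqref{feas} is the low type's incentive constraint at these prices.

\begin{prop}\label{reduce}
Suppose that $E$ is countable and contains a favorable signal. Then the accepted part $(x,y)$ of $m^*$ is optimal, $\rev(m^*)=R(x,y)$, and $m^*\in\mathcal M^r_E$.
\end{prop}

\begin{proof}
See Appendix \ref{pf:reduce}.
\end{proof}

To keep the receiver obedient, the high type's test must contain the mass $ty/\lambda$. Call what is left the \textbf{remainder},
\[
r=x-ty/\lambda .
\]
In the variables $(y,r)$, the constraint $ty\le\lambda x$ becomes $r\ge0$, and
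\begin{equation}\label{moments}
A=\frac b\lambda+\int dr,\qquad B=\frac1\lambda\int t^2\,dy+\int t\,dr .
\end{equation}
Revenue depends only on the mass $a$ and the first moment $b$ of $y$. The certifier can therefore lower $B$ for free, either by making $y$ less dispersed or by moving $r$ toward smaller $t$. This leads to the central step of the proof.

\begin{prop}\label{rigid}
Suppose that $E$ is countable, $(x,y)$ is optimal, and $y$ has at least two atoms. Then:
\begin{enumerate}
\item[(i)] $B+(a-b)^+=1$.
\item[(ii)] No point of $S$ lies strictly between two atoms of $y$, or strictly below an atom of $r$. In particular, $y$ has exactly two atoms and $r$ has at most one.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{pf:rigid}.
\end{proof}

\subsubsection{Equilibrium Characterization}

Let
\[
\mathcal T(E)=\big\{m\in\mathcal M^r_E:\ |\supp\sigma_h(\cdot|h)\cap E|\le3,\ \ |\supp\sigma_l(\cdot|h)\cap E|\le2\big\}.
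\]
Let $\cvx(\mathcal T(E))$ be the set of finite or countable convex combinations of these menus, where experiments and prices are averaged option by option. The first sentence of the next result is Theorem 3 of \citet{chopra}. It is proved here without that paper's standing assumption that $1\notin E$.

\begin{thm}\label{main}
Every equilibrium in $\mathcal E_r$ whose on-path acceptance set $E$ is countable is outcome equivalent to an equilibrium in $\mathcal E_r$ whose on-path menu lies in $\cvx(\mathcal T(E))$. The menus in the combination can be chosen to have the same prices and the same experiment $\sigma_l$. Finitely many suffice if the high type's on-path test gives positive probability to only finitely many signals in $E$.
\end{thm}

\begin{proof}
See Appendix \ref{pf:main}.
\end{proof}

\begin{rem}
Countable combinations also appear in the original proof (Claims 2 and 12), and they cannot be avoided. If $x$ has infinitely many atoms, no finite combination of menus in $\mathcal T(E)$ reproduces it. Such an $x$ can be optimal: when $\inf E>1/\mu$, the pair $(x,0)$ is optimal for every probability measure $x$ on $S$. So Theorem \ref{main} gives a finite combination whenever one exists.
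\end{rem}

\section{Uninformative Equilibrium}

When no favorable signal is accepted, the outcome can be found directly. Write $\delta_t$ for the unit mass at $t$.

\begin{prop}\label{degenerate}
Suppose that $E\subset(0,1]$ is countable. Then the equilibrium is outcome equivalent to one in $\mathcal E_r$ whose on-path menu lies in $\mathcal T(E)$.
\end{prop}

\begin{proof}
Here $t\ge1$ on $S$, so every obedient menu has $y\le ty\le\lambda x$. By \eqref{basic},
\[
0\le B-A\le b-a=\int(t-1)\,dy\le\lambda\int(t-1)\,dx=\lambda(B-A).
\]
Hence $B=A$, and both $x$ and $y$ are concentrated on $S\cap\{1\}$.

If $1\notin E$, every obedient menu has accepted part $(0,0)$ and revenue $0$. Let $m$ offer both types, for free, the experiment that always gives the signal $1$. This menu is obedient. It is valid because the only signal that occurs leaves the posterior at $\mu<\pi^*$.

If $1\in E$, the pair $(\delta_1,\lambda\delta_1)$ is feasible. Let $m$ be the menu that Lemma \ref{build} in the appendix builds from it, which earns $\mu+(1-\mu)\lambda$. By \eqref{basic}, no obedient menu earns more, and earning as much requires $A=1$ and $b=\lambda$. By Lemma \ref{deviate}, $m^*$ earns as much, so its accepted part is $(\delta_1,\lambda\delta_1)$.

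In both cases $m\in\mathcal T(E)$, and Lemma \ref{deviate} lets $m$ replace $m^*$.
\end{proof}

\section{Literature Review and Discussion}

The closest work is \citet{chopra}, to which the model and both theorems are due. Several ingredients of my proof also come from that paper. Lemma \ref{deviate} is a form of its Lemma 3. Proposition \ref{reduce} corresponds to its Proposition 2 and Corollary 1, and Lemma \ref{build} adapts its way of completing a test with two rejected signals. The proof of Theorem \ref{separate} follows the original, with two cases merged. Improving a menu by small transfers of mass is also Chopra's method, and Claims 4, 6 and 7 of that paper are the nearest relatives of Proposition \ref{rigid}(i).

The savings come from two changes. The first is the use of the variables $(y,r)$. They remove the signal-by-signal obedience constraint, and they let one statement, Proposition \ref{rigid}(i), control the supports of both tests. The second is to keep the term $(a-b)^+$ in the objective, which avoids the original argument that $a\ge b$ at an optimum.\footnote{That inequality can fail when $\infty\in E$. For $E=\{\frac12,\infty\}$, every feasible pair has $b\le\lambda x(\{2\})\le\lambda/2$. So $x=\frac12(\delta_0+\delta_2)$, $y=\frac\lambda4\delta_2$ is optimal, and it has $a<b$. Theorem \ref{main} covers such menus.}

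The two-point decomposition in Lemma \ref{split} is classical and is familiar from the Skorokhod embedding \citep[Chapter 14]{kallenberg}. See \citet{domansky} for the formula and \citet{pinelis} for related decompositions. Support bounds under moment constraints are usually derived from the extreme points of moment sets \citep{karr,winkler}. That theory is not needed here, because Proposition \ref{rigid} applies to every optimum and not only to the extreme ones.

The model descends from the monopoly certifier of \citet{lizzeri}, and \eqref{ob} is the obedience constraint of Bayesian persuasion \citep{kg}. \citet{bk} and \citet{cs} study intermediaries who screen with menus of tests in other environments. \citet{sz} obtain a three-signal bound by duality in a different problem, where a seller acquires information about a buyer at a strictly convex cost.

\section{Appendix}

\subsection{Useful lemmas}

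\begin{lem}\label{build}
Let $(x,y)$ be feasible. Suppose either that $E$ is countable, or that $1\notin E$ and $a\ge b$. Then $(x,y)$ is the accepted part of an obedient and valid menu $m(x,y)$ that earns $R(x,y)$ and uses at most two signals outside $E$. In particular, $\rev(m^*)\ge R(x,y)$.
\end{lem}

\begin{proof}
Choose $k\in(0,\infty)\setminus E$ with $k(1-b)\ge1-a$. If $E$ is countable, any finite $k\ge1/(1-\lambda)$ outside $E$ works because $b\le\lambda$, and I use the same $k$ for all pairs. Otherwise take $k=1$.

Complete $x$ to an experiment by giving the signal $e=0$ probability $1-B$ in state $l$. Complete $y$ by giving the signal $e=k$ probability $1-a$ in state $h$ and $(1-a)/k$ in state $l$, with the remaining probability in state $l$ on $e=0$. Set $\rho_h=1-(a-b)^+$ and $\rho_l=b$. Then \eqref{feas} gives \eqref{ic} and \eqref{ob}, and the revenue is $R(x,y)$.

The high type's signal always lies in $E$, so the receiver can hold posterior $0$ after $\Phi$ and after every signal outside $E$. On $E$ the posterior is at least $\pi^*$ wherever Bayes' rule applies, by \eqref{ob}, and it can be set to $1$ elsewhere. So the menu is valid, and Lemma \ref{deviate} gives the last assertion.
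\end{proof}

\begin{lem}\label{split}
Let $r$ be a finite measure on a countable subset of $[0,\infty)$, with finite first moment. Then $r$ is a finite or countable convex combination of measures that have the same mass and first moment as $r$, each carried by at most two atoms of $r$. The combination is finite if $r$ has finitely many atoms.
\end{lem}

\begin{proof}
If $r$ has at most one atom, take $r$ itself. Otherwise scale $r$ to have mass $1$, let $c$ be its mean, and put
\[
C=\sum_{v>c}(v-c)\,r(v)=\sum_{u<c}(c-u)\,r(u)>0 .
\]
Comparing the masses at each point gives
\[
r=r(c)\,\delta_c+\sum_{u<c<v}\frac{(v-u)\,r(u)\,r(v)}{C}\cdot\frac{(v-c)\,\delta_u+(c-u)\,\delta_v}{v-u}.
\]
Both $\delta_c$ and the last fraction are probability measures with mean $c$. The weights sum to $1$ because $r$ has mass $1$. Discard the terms of weight zero.
\end{proof}

\subsection{Proof of Proposition \ref{reduce}}\label{pf:reduce}

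Fix $s\in S$ with $s<1$, and let $R^*$ be the supremum of $R$ over feasible pairs. By Lemma \ref{build}, $\rev(m^*)\ge R^*$. Now let $m$ be any obedient menu, with accepted part $(x,y)$. Each of the following cases uses \eqref{basic} and $B\le1$.

\medskip\noindent\textbf{Case I: $A=1$.} Then $(x,y)$ is feasible and $\rev(m)\le R(x,y)\le R^*$.

\medskip\noindent\textbf{Case II: $B\le A<1$.} Put $x'=x+(1-A)\delta_s$. Then $A'=1$ and
\[
1-B'=A-B+(1-A)(1-s)\ge(a-b)^+ .
\]
So $(x',y)$ is feasible. Since $A<1$, we get $\rev(m)<R(x',y)\le R^*$.

\medskip\noindent\textbf{Case III: $A<B$.} Put $c=(B-A)/(1-s)$ and $N=A+c=B+cs$, and let
\[
x'=\frac{x+c\,\delta_s}{N},\qquad y'=\frac{y+\lambda c\,\delta_s}{N}.
\]
Then $ty'\le\lambda x'$ and $A'=B'=1$. Also
\[
N(a'-b')=a-b+\lambda(B-A)\le(\lambda-1)(B-A)<0,
\]
so $a'<b'\le\lambda$ and $(x',y')$ is feasible. Since $B\le1$ and $b\le\lambda$, we have $b'=(b+\lambda cs)/(B+cs)\ge b$. As $A<1$,
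\[
\rev(m)\le\mu A+(1-\mu)b<\mu+(1-\mu)b'=R(x',y')\le R^* .
\]

Thus no obedient menu earns more than $R^*$, so $m^*\in\mathcal M^r_E$. Moreover $m^*$ must fall under Case I, with equality throughout. \qed

\subsection{Proof of Proposition \ref{rigid}}\label{pf:rigid}

I perturb $(y,r)$ and recover $x=ty/\lambda+r$. Throughout, $\varepsilon>0$ is small.

\medskip\noindent\textbf{(i)} Suppose that $B+(a-b)^+<1$, and let $u<v$ be atoms of $y$.

If $a>b$, add $\varepsilon(u\delta_v-v\delta_u)$ to $y$. This lowers $a$ by $\varepsilon(v-u)$ and leaves $b$ and $A$ unchanged, so it raises $R$.

If $a\le b$, then $b<\lambda$. Otherwise $b=\lambda$, so $r=0$ by \eqref{moments}, and $B<1$ gives the contradiction
\[
0\le\int(1-t)^2\,dy=a-2b+\lambda B<\lambda-2\lambda+\lambda=0 .
\]
Multiply $y$ by $1+\varepsilon$ and $r$ by $1-\varepsilon b/(\lambda-b)$. Since $\int dr=(\lambda-b)/\lambda$, this preserves $A=1$. It also preserves $a\le b<\lambda$, and it raises $R$ by $(1-\mu)\varepsilon b$. This gain is positive because $y$ has an atom at $v>0$.

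In both cases $a$, $b$ and $B$ are continuous in $\varepsilon$, so $B+(a-b)^+<1$ still holds. The new pair is feasible and has a larger $R$, contrary to optimality.

\medskip\noindent\textbf{(ii)} If $u<v<w$ lie in $S$ and $u,w$ are atoms of $y$, add
\[
\varepsilon\big[(w-u)\,\delta_v-(w-v)\,\delta_u-(v-u)\,\delta_w\big]
\]
to $y$. This leaves $a$ and $b$ unchanged and lowers $\int t^2dy$ by $\varepsilon(v-u)(w-v)(w-u)$. If instead $u<v$ lie in $S$ and $v$ is an atom of $r$, add $\varepsilon(\delta_u-\delta_v)$ to $r$. This leaves $\int dr$ unchanged and lowers $\int t\,dr$.

By \eqref{moments}, either change strictly lowers $B$ and preserves $A$, $a$ and $b$. The new pair is therefore optimal and has $B+(a-b)^+<1$. Its measure $y$ still has at least two atoms, which contradicts (i). \qed

\subsection{Proof of Theorem \ref{separate}}\label{pf:separate}

Suppose that $\inf E>1/\mu$, so that $t<\mu$ on $S$. For any $s\in S$, the pair $(\delta_s,0)$ is feasible and has $R=\mu$. By Lemma \ref{build} and \eqref{basic}, the accepted part of $m^*$ satisfies
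\[
\mu\le\rev(m^*)\le\mu A+b-\mu a=\mu A+\int(t-\mu)\,dy .
\]
This forces $A=1$ and $y=0$.

Conversely, suppose that the equilibrium is separating. Then $\rev(m^*)\le\mu$ by \eqref{basic}. Since $B\le A=1$ and $1\notin S$, there is some $s\in S$ with $s<1$. If $\inf E<1/\mu$, there is also some $v\in S$ with $v>\mu$. Choose a probability measure $z$ on $\{s,v\}$ with mean $\tau=\min\{v,1\}>\mu$, and put
\[
y'=\varepsilon z,\qquad x'=ty'/\lambda+(1-\varepsilon\tau/\lambda)\,\delta_s .
\]
Then $A'=1$ and $a'=\varepsilon\ge\varepsilon\tau=b'$, and $B'+a'-b'\to s<1$ as $\varepsilon\to0$. So the pair is feasible for small $\varepsilon>0$. It has $R=\mu+\varepsilon(\tau-\mu)>\mu$, which contradicts Lemma \ref{build}. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

By Proposition \ref{degenerate}, we may assume that $E$ contains a favorable signal. Let $(x,y)$ be the accepted part of $m^*$. By Proposition \ref{reduce} it is optimal, and $R(x,y)=\rev(m^*)$ is the largest revenue of any obedient menu. By Lemmas \ref{deviate} and \ref{build}, posting $m(x,y)$ gives an outcome equivalent equilibrium in $\mathcal E_r$. It remains to decompose this menu.

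The remainder $r$ has first moment at most $B\le1$. Write $r=\sum_j\alpha_jr_j$ as in Lemma \ref{split}, and put
\[
x_j=ty/\lambda+r_j .
\]
By \eqref{moments}, each pair $(x_j,y)$ has the same $A,B,a,b$ as $(x,y)$. It is therefore feasible with the same value of $R$, so $m(x_j,y)\in\mathcal M^r_E$. These menus have the same prices and the same $\sigma_l$ as $m(x,y)$, and their experiments $\sigma_h$ agree with that of $m(x,y)$ outside $E$. Hence
\[
m(x,y)=\sum_j\alpha_j\,m(x_j,y).
\]
Since $r\le x$, the sum is finite if $x$ has finitely many atoms.

By Proposition \ref{rigid}, either $y$ has two atoms and each $r_j$ has at most one, or $y$ has at most one atom and each $r_j$ has at most two. In both cases $x_j$ has at most three atoms and $y$ has at most two. So every $m(x_j,y)$ lies in $\mathcal T(E)$. \qed

\end{document}
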